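# Privacy of Decentralized Federated Averaging at Finite Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized federated averaging with momentum (DFedAvgM) replaces the central server by gossip on a graph, partly because a compromised server exposes all $m$ clients. In exact arithmetic this protection can fail completely: one client on a ring can solve for the data of all the others. We prove that finite precision changes the answer. With $b$-bit updates, the entire view of a coalition with $k$ honest neighbors is determined by $O(k(b+\log mT)\log T)$ fixed weighted sums of the updates in each of the $T$ rounds. This holds for every graph and loss, and for malicious coalitions. On a ring we determine the number of sums up to a constant factor. For analytic, possibly nonconvex losses, fixed batches and a dithered quantizer, a curious coalition learns only $\widetilde O(kd(1+\tau))$ bits, where $d$ is the dimension and $\tau$ is the normalized sum of the stepsizes. The dependence on the number of clients, the number of rounds and the precision is polylogarithmic, so arbitrarily small inverse-polynomial noise suffices. We also prove a subpolynomial bound for fresh minibatches, and show that accelerating the gossip step can undo the protection.

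## 1 Introduction

In federated learning, many clients train one model while their data stay on their devices. In FedAvg [2], each client takes several local gradient steps and a server averages the results. Sun, Li and Wang [1] removed the server. In their algorithm DFedAvgM, each client takes $K$ heavy-ball steps, quantizes its message, and averages with its neighbors in a graph.

Privacy is a main reason for this design. A server sees the update of every client, whereas a client hears only from its neighbors. The authors of [1] argue informally that the decentralized system is therefore harder to break, and they test it against membership inference. Later attacks point the other way [3, 4]: every round supplies new equations about distant clients, and the equations accumulate. Counting transmitted bits does not settle the matter. On a ring, gossip needs order $m^2$ rounds to mix, which is enough time for one link to carry a vector from every client.

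We study two questions. 1) *How much of the network can a few corrupted clients see when messages have finite precision?* 2) *Does this limit give membership privacy in nonconvex training, without noise large enough to harm accuracy?*

### 1.1 Our Contributions

- **Structurally,** we show that symmetric gossip acts as a form of secure aggregation. The view of a coalition is a function of a few weighted sums of the updates, and the weights never change (Theorem 1). No assumption on the losses or the dimension is needed.

- **Conversely,** we give a matching attack on the ring. For $b\gtrsim\log m$, the number of sums is $\Theta(kb\log(2+m/(kb)))$. Seeing a constant fraction of the $m$ directions available to a server thus takes order $m/b$ corrupted clients. If the gossip step has momentum, one corrupted client suffices (Theorem 2).

- **Statistically,** we bound the total information that the whole training process reveals, including the nonlinear feedback between clients (Theorems 3 and 4). For fixed batches and fixed $k,d,\tau$, the number of records exposed to membership inference is polylogarithmic in the size of the network. For a server it can be linear.

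### 1.2 More Related Works

**Attacks.** Pasquini, Raynal and Troncoso [3] attack decentralized learning empirically. The closest work is that of El Mrini, Cyffers and Bellet [4], who reconstruct the data of distant nodes by solving the linear system generated by gossip. Our results quantify the precision that any such attack needs. Yu et al. [5] attack neighborhood secure aggregation by lattice methods and study truncation experimentally.

**Guarantees.** Network differential privacy [6] gives worst-case guarantees for gossip. Its bounds scale as $1/s^2$ for noise of size $s$, whereas Theorem 3 is an aggregate guarantee that scales as $\operatorname{polylog}(1/s)$. Secure aggregation [7] hides updates with masks, which DFedAvgM does not use. The information bounds of [8] for secure aggregation accumulate linearly over the rounds.

**Techniques.** The low-rank phenomenon in Lemma 1 is known in numerical analysis [9, 10] and underlies spectral filtering [11]. Entropy arguments for the instability of inverse problems appear in Mandache [12]. We also use subtractive dithering [13], covering bounds on mutual information [14], and covers obtained by matching moments [15]. The main new steps are an entropy bound for nonlinear gossip trajectories that is polylogarithmic in $m$, and its combination with a causal, low-dimensional description of the view.

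### 1.3 Organization

Section 2 gives the setting and Section 3 the algorithm. Section 4 states the results, Section 5 proves them, and Section 6 concludes.

### 1.4 Notation

The matrix $X$ has rows $x(1),\dots,x(m)\in\mathbb R^d$, and $\|X\|_{\max}=\max_i\|x(i)\|$. We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $I(\cdot\,;\cdot)$ for mutual information in nats. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2 Problem Formulation and Assumptions

There are $m\ge2$ clients. They minimize $f=\frac1m\sum_i f_i$, where $f_i$ is the average of a loss $F(x;\omega)$ over the records $\omega$ of client $i$.

**Definition 1 (Mixing matrix).** The matrix $W$ is symmetric, nonnegative and stochastic. Its off-diagonal entries vanish outside the edges of the communication graph. We write $\lambda$ for the second largest modulus of its eigenvalues.

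**Definition 2 (Coalition).** A set $\mathcal A$ of clients is corrupted, and the remaining set $\mathcal H$ is honest. Let $\mathcal O\subseteq\mathcal H$ contain the honest neighbors of $\mathcal A$, and put $k=|\mathcal O|\ge1$. The *view* $\mathcal V$ consists of the coalition's coins and all messages it receives. The coalition is *curious* if it follows the algorithm, and *malicious* if it may send anything.

The coalition's own data are fixed. The honest data $S$ have an arbitrary distribution and are independent of all coins. Prior knowledge about $S$ is covered by conditioning this distribution on it.

Theorems 3 and 4 use the following assumption.

**Assumption 1.** For every record $\omega$, the gradient $\nabla F(\cdot\,;\omega)$ extends holomorphically to $\{z\in\mathbb C^d:\|\operatorname{Im}z\|<2\rho\}$ and has norm at most $B$ there.

This strengthens the smoothness and bounded-gradient assumptions of [1], and it allows nonconvexity. With bounded features and labels, it holds for logistic regression, for the squared loss of a sigmoid, and for the squared loss of a two-layer tanh network with fixed output weights.

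## 3 Decentralized Federated Averaging

### 3.1 Decentralized FedAvg with Momentum

**Algorithm 1 (Quantized DFedAvgM).** Start from $x^0(i)=0$. In round $t=0,\dots,T-1$, each client $i$ does the following.

1. Set $y^{-1}=y^0=x^t(i)$. For $0\le j<K$, compute a minibatch gradient $g_j$ at $y^j$ and set $y^{j+1}=y^j-\eta g_j+\theta(y^j-y^{j-1})$, where $0\le\theta<1$.
2. Send $z^t(i)=Q(y^K)$ to its neighbors.
3. Set $x^{t+1}(i)=\sum_l w_{il}z^t(l)$.

The *update* is $u^t(i)=z^t(i)-x^t(i)$, so that
$$X^{t+1}=W(X^t+U^t).\tag{1}$$
This is the recursion analyzed in [1, proof of Lemma 5]. The quantized rule printed in [1] differs from it by averaging only the increments.

Write $y^K-x^t(i)=\psi_i(x^t(i);\xi_i^t)$, where $\xi_i^t$ lists the minibatch indices of the round. These lists are independent across clients and i.i.d. across rounds. Let $\Psi_i=\mathbb E_\xi\psi_i(\cdot\,;\xi)$, and let $\psi$ and $\Psi$ act on matrices row by row. Let $\sigma$ bound $\|\psi_i(x;\xi)-\Psi_i(x)\|$ for all real $x$ and all data. We have $\sigma=0$ for *fixed batches*, such as full gradients or local epochs in a fixed order.

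Define
$$h=\frac{\eta KB}{(1-\theta)\rho},\qquad \tau=hT.$$
Since $B/\rho$ bounds the smoothness constant, $h$ is the dimensionless stepsize of a round and $\tau$ is the elapsed gradient-flow time. Standard analyses of decentralized SGD take $h\lesssim1-\lambda$ [16]. A poorly connected graph therefore makes $T$ much larger than $\tau$.

Suppose that Assumption 1 holds and $h\le1$. Each $y^j-y^0$ is a combination of gradients with total weight at most $\eta K/(1-\theta)$. By induction on $j$, the map $\psi_i(\cdot\,;\xi)$ is holomorphic on $\{\|\operatorname{Im}z\|<\rho\}$ and bounded there by $h\rho$. Cauchy's estimates give, at real points,
$$\|D\psi_i\|\le h,\qquad \|D^2\psi_i[v,v]\|\le 2h\|v\|^2/\rho.\tag{2}$$
The same bounds hold for $\Psi_i$.

### 3.2 Quantization

A quantizer rounds each coordinate to a grid of spacing $s$ that the receivers know. Theorem 1 allows any rounding rule, including both rules of [1]. Theorems 3 and 4 use
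$$Q(a)=s\big(\lfloor a/s+g+o\rfloor+\tfrac12-o\big).\tag{3}$$
Here $g\sim N(0,1)$ is private, and the offset $o$ is uniform on $[0,1)$ and shared with the sender's neighbors. Both are drawn afresh for every coordinate. Only the integer is transmitted, and without $g$ it is the integer produced by stochastic rounding.

Given $a$ and $g$, the fractional part of $a/s+g+o$ is uniform. Hence the error $Q(a)-a$ equals $s(g+v)$, where $v$ is uniform on $[-\frac12,\frac12]$ and independent of $(a,g)$. In particular, $Q$ is unbiased and has variance $13s^2/12$.

**Assumption 2.** The quantizer is (3), and
$$h\le1,\qquad s\sqrt d\le h\rho,\qquad s+\sigma\le\frac{\rho}{d}\sqrt{\frac hm}.$$

For fixed batches and $h\le1$, this only requires a sufficiently fine grid. In general one can take $\sigma\le2h\rho$, so the last condition follows from the second when $h\le1/(9md^2)$. Throughout, we put
$$\ell=\ln(8+mdT\rho/s).$$

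## 4 Privacy Analysis

Call an execution *$b$-bit* if every coordinate of every honest update has absolute value at most $2^bs$. Let $\nu(\gamma)$ be the number of eigenvalues of $W$ with modulus greater than $1-\gamma$.

**Theorem 1 (Gossip reveals few sums).** Fix $W,\mathcal A,T,b$ and $\gamma\in(0,1]$. There is a matrix $V\in\mathbb R^{\mathcal H\times r}$ with orthonormal columns and
$$r\le \nu(\gamma)+Ck\,\big(b+\ln(mT)\big)\ln(2/\gamma)$$
that has the following property. In every $b$-bit execution, each message received by a possibly malicious coalition is determined, within $s/4$ per coordinate, by the coalition's own earlier messages and the sums $V^\top U_{\mathcal H}^j$ up to that round. Rounding to the grid then recovers the message exactly.

It suffices to know the sums within $s/(8T\sqrt m)$. On every graph, one may alternatively take $r\le Ck(b+\ln(mT))\ln(2T)$.

If $\lambda<1$, the choice $\gamma=1-\lambda$ gives $\nu(\gamma)=1$. The essential point is that $V$ is the same in all rounds. Waiting longer brings new values of the same $r$ sums, while a server sees all $m$ updates separately.

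On the ring with weights $1/3$, we have $\nu(\gamma)\le1+Cm\sqrt\gamma$ for $\gamma\le1/2$. If $b\ge\ln(mT)$, the choice $\gamma=\min\{1/2,(kb/m)^2\}$ gives
$$r\le Ckb\ln\big(2+m/(kb)\big).\tag{4}$$
This bound is sharp.

**Theorem 2 (Matching attack).** Consider this ring with $d=1$ and $T=m^4$. Let $m'$ divide $m$, let every $m'$-th client be corrupted and send zeros, and let $C\ln m\le b\le m'$. Give the honest clients linear losses, so that $\psi_i\equiv a_i$, with $|a_i|\le2^{b-1}s$. Suppose that all quantization errors are at most $ms$.

1. There is a subspace $\mathcal L\subseteq\mathbb R^{\mathcal H}$ of dimension at least $ckb\ln(2+m/(kb))$ such that, whenever $a\in\mathcal L$, the coalition recovers every $a_i$ within $2^{b/2}s$.
2. Let $m'=m$ and replace step 3 by the accelerated gossip step $X^{t+1}=(1+\beta)WZ^t-\beta Z^{t-1}$ of [17], with $\beta=(1-1/m)^2$ and $Z^{-1}=0$. Then the same conclusion holds with $\dim\mathcal L=\lfloor m/2\rfloor$.

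In both cases, under (3), no matrix with fewer than $\dim\mathcal L$ columns has the property in Theorem 1.

A curious coalition can run the same attacks by subtracting the known effect of its own messages. Part 2 shows that the position of the momentum matters. DFedAvgM keeps it inside the local steps, where it does not affect Theorem 1.

Theorem 1 alone does not bound the information in the view, because the sums change from round to round. Our main result does.

**Theorem 3 (Fixed batches).** Under Assumptions 1 and 2 with $\sigma=0$, the view of a curious coalition on any graph satisfies
$$I(S;\mathcal V)\le kd\,(1+\tau)\,\ell^{C}.$$

Counting bits gives a bound proportional to $kdT=kd\tau/h$. Theorem 3 replaces $1/h$, which is at least of order $m^2$ on a ring with the usual stepsizes, by a polylogarithm.

To interpret this, we use the membership model of [18]. Each data slot of each honest client has two known candidate records, and an independent fair bit selects the one used in training. The *advantage* $\alpha_j$ on slot $j$ is $2\Pr(\text{correct})-1$ for the best guess of that bit.

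**Proposition 1 (Membership inference).** Under the conditions of Theorem 3,
$$\sum_j\alpha_j^2\le 2kd(1+\tau)\ell^C.$$
In particular, at most $2kd(1+\tau)\ell^C/\alpha^2$ slots in the entire network can be attacked with advantage $\alpha$ or more.

**Example.** Give each client on a ring $d$ slots, where slot $j$ has the candidate losses $x_j$ and $-x_j$, and use full gradients. Assumption 1 holds for every $\rho$, so we may arrange $\tau=1$. Let $T\ge m$, and let $s/(\eta K)$ be a sufficiently small inverse polynomial in $mdT$.

- A server reads all $md$ bits from the signs of the first messages, with high probability.
- Without quantization, one curious client also reads them all (see Section 5.4).
- With (3), a coalition reads the $kd$ bits of its neighbors, and learns at most $kd\ell^C$ bits in total.

Thus the factor $kd$ in Theorem 3 is optimal up to logarithms.

Fresh minibatches open another channel, since the distribution of the sampling noise depends on the data. The leakage is still subpolynomial.

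**Theorem 4 (Fresh minibatches).** Under Assumptions 1 and 2, put
$$\Xi=(1+\sigma/s)^2\,(kd\ell)^C\exp\Big(C\sqrt{\ln(mT)\,\ln(kd\ell)}\Big).$$
There is a set $\mathcal E$ of at most $\Xi$ honest clients, chosen independently of the data, such that a curious coalition has
$$I(S;\mathcal V\mid S_{\mathcal E})\le(1+\tau)\,\Xi.$$
Consequently $\sum_j\alpha_j^2\le2(1+\tau)\Xi$, where the sum is over the slots of clients outside $\mathcal E$.

If $T,\rho/s\le m^{O(1)}$ and $k,d,\tau,\sigma/s\le m^{o(1)}$, then all but $m^{o(1)}$ clients have only slots with advantage $o(1)$.

## 5 Proofs

### 5.1 Technical Lemmas

**Lemma 1.** Let $0<\varepsilon\le1/2$ and $0<\gamma\le1$. There are functions $p_j,q_j$, with $1\le j\le R\le C\ln(2/\gamma)\ln(1/\varepsilon)$, such that
$$\Big|\mu^t-\sum_{j}p_j(\mu)q_j(t)\Big|\le\varepsilon$$
for all real $|\mu|\le1-\gamma$ and integers $t\ge0$. For $\gamma=1/T$, the functions can instead be chosen so that this holds for all $|\mu|\le1$ and $0\le t\le T$.

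Consequently, let $M$ be symmetric, let $G$ have $k$ rows, and let $\|M\|,\|G\|\le1$. There is a matrix $V$ with orthonormal columns such that
$$\|GM^t(I-VV^\top)\|\le\varepsilon\qquad(0\le t\le T).$$
In the first case, the number of columns is at most $kR$ plus the number of eigenvalues of $M$ with modulus above $1-\gamma$. In the second case, it is at most $kR$.

Lemmas 2–4 are stated under Assumptions 1 and 2, with all clients following the algorithm. Fix a large absolute constant $C_1$ and then a small one $c_0$. Divide the rounds into blocks of length
$$N=\min\Big\{T,\ \max\big\{1,\lfloor c_0/(h\ell^4)\rfloor\big\}\Big\}.$$
There are at most $C(1+\tau\ell^4)$ blocks, and $Nh\le1/8$ if $N>1$.

Call a real state $X$ *regular* if $\|X\|_{\max}\le 2C_1T\ell\rho$ and
$$\|(W^t-W^{t\bmod2})X\|_{\max}\le\rho/8\qquad(0\le t<N).$$
The *noiseless trajectory* from $X$ is defined by $\bar X^0=X$ and $\bar X^{t+1}=W(\bar X^t+\Psi(\bar X^t))$.

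**Lemma 2.** If every Gaussian dither before round $t_0$ has $|g|\le C_1\ell$, then $X^{t_0}$ is regular.

**Lemma 3 (Entropy of trajectories).** For $0<\varepsilon\le1/2$, there is a set of at most $\exp((\ell+\ln(1/\varepsilon))^C)$ vectors in $\mathbb R^N$ with the following property. Take any data and any regular $X$. Let $\Phi$ be real at real points, holomorphic, and bounded by $1$ on the open $\|\cdot\|_{\max}$-balls of radius $\rho$ around $X$ and $WX$. Then $(\Phi(\bar X^t))_{t<N}$ is within $\varepsilon$ of a vector of the set, in the supremum norm.

**Lemma 4 (Fluctuations).** Run the algorithm and the noiseless trajectory from the same state. For every fixed $V\in\mathbb R^{m\times r}$ with orthonormal columns,
$$\sum_{t<N}\mathbb E\big\|V^\top\big(\psi(X^t;\xi^t)-\psi(\bar X^t;\xi^t)\big)\big\|_F^2\le Crd\,(s+\sigma)^2.$$

**Lemma 5.** Let $G,G'$ be random vectors in $\mathbb R^D$ with $\mathbb E\|G\|^p,\mathbb E\|G'\|^p\le\delta$. Suppose that their mixed moments of orders below $p$ agree within $\delta'$. After adding an independent standard Gaussian vector to each, their densities differ in $L^1$ by at most $2\delta+(D+1)^p\delta'$.

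We also use the standard inequality
$$\Big\|\sum_jY_j\Big\|_{L^p}\le C\sqrt p\,\Big(\sum_j\|Y_j\|_{L^p}^2\Big)^{1/2}\qquad(p\ge2)\tag{5}$$
for martingale differences in a Hilbert space; see [19].

### 5.2 Proof of Technical Lemmas

#### 5.2.1 Proof of Lemma 1

For $x\in[a,2a]$ and $t\ge0$, expand $e^{-tx}=e^{-2at}e^{t(2a-x)}$ through degree $D$. The error is at most
$$\sum_{n>D}e^{-2at}\frac{(at)^n}{n!}\le2^{-D}\sum_{n\ge0} e^{-2at}\frac{(2at)^n}{n!}=2^{-D}.\tag{6}$$

Take $D=\lceil\log_2(1/\varepsilon)\rceil+1$, write $|\mu|=e^{-x}$, and treat the two signs of $\mu$ separately. Cover $[\gamma,1]$ by $O(\ln(2/\gamma))$ dyadic intervals. By (6), each interval contributes $D+1$ separated terms. For $|\mu|\le1/e$, use $\mu^t\mathbf 1_{t\le D}$. For the second version, also use the Taylor polynomial of $e^{-tx}$ on $0\le x\le1/T$.

For the consequence, let $V$ span the rows of all the matrices $Gp_j(M)$. In the first case, include also the eigenvectors of $M$ with eigenvalues of modulus above $1-\gamma$, and set $p_j=0$ at those eigenvalues. By the spectral theorem, $GM^t$ is within $\varepsilon$ of a matrix whose rows lie in this span. ∎

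#### 5.2.2 Proof of Lemma 2

We first show that
$$\|(W^2-I)W^j\|_{\infty\to\infty}\le C\ell^2/j\qquad(1\le j\le T).\tag{7}$$
Fix $i$ and $v\in[-1,1]^m$, and let $a(n)=(W^{j+2n}v)_i$. Then $|a(n)|\le1$, because $W$ is stochastic. The spectral theorem also gives $a(n)=\sum_lb_l|\mu_l|^{j+2n}$ with $\sum_l|b_l|\le\sqrt m$.

Apply (6) with its two variables exchanged. On $[0,J]$, where $J=\lfloor j/2\rfloor$, the sequence $a$ is within $1/j$ of a polynomial $P$ of degree $D\le C\ell$. Thus $|P|\le2$ at the integers of this interval, and
$$\sup|P|\le2+\tfrac12\sup|P'|,\qquad \sup|P'|\le(2D^2/J)\sup|P|.$$
The second bound is Markov's polynomial inequality. If $J\ge2D^2$, these give $\sup|P'|\le8D^2/J$, so $|a(1)-a(0)|\le C\ell^2/j$. For smaller $J$, the trivial bound $2$ suffices. This proves (7).

Under the hypothesis, every earlier update has norm at most $2C_1\ell h\rho$. By (1), $X^{t_0}=\sum_{j<t_0}W^{t_0-j}U^j$, which gives the first regularity condition. Summing (7) gives $\|(W^2-I)X^{t_0}\|_{\max}\le C\ell^4h\rho$. Since $W$ does not increase $\|\cdot\|_{\max}$, telescoping gives the second condition for small $c_0$. ∎

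#### 5.2.3 Proof of Lemma 3

The case $N=1$ is immediate. Otherwise, rescale so that $\rho=1$.

*Step 1: a convergent expansion.* Put $Y^t=W^{t\bmod2}X$. For complex $\zeta$, define recursively
$$D^t(\zeta)=\zeta\Big[W^tX-Y^t+\sum_{j<t}W^{t-j}\Psi\big(Y^j+D^j(\zeta)\big)\Big].\tag{8}$$
By induction, $D^t$ is holomorphic for $|\zeta|\le2$ and satisfies $\|D^t\|_{\max}\le2(1/8+Nh)\le1/2$. Moreover, $\bar X^t=Y^t+D^t(1)$.

Let $P=\lceil\log_2(3/\varepsilon)\rceil$. By Cauchy's estimates, the degree-$P$ Taylor polynomial of $\zeta\mapsto\Phi(Y^t+D^t(\zeta))$, evaluated at $1$, is within $\varepsilon/3$ of $\Phi(\bar X^t)$. We now describe its dependence on $t$.

*Step 2: an algebra of sequences.* An *atom* of order $a$ is a sequence
$$e_{a,\mu}(t)=\binom ta\mu^{t-a},\qquad\mu\in[-1,1],$$
taken to be zero for $t<a$. A vector sequence has *order $a$ and weight $\Gamma$* if it is a sum or integral of atoms of order at most $a$, with vector coefficients of total norm at most $\Gamma$.

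Atoms satisfy two identities:
$$\sum_{j<t}\kappa^{t-1-j}e_{a,\mu}(j)=\int_0^1(a+1)v^a\,e_{a+1,\,v\mu+(1-v)\kappa}(t)\,dv,$$
$$e_{a,\mu}\,e_{a',\mu'}=\sum_{n=\max(a,a')}^{a+a'}b_n\,\mu^{n-a}\mu'^{\,n-a'}e_{n,\mu\mu'}.$$
The first follows from the binomial theorem and the beta integral. In the second, $b_n\le3^n$ counts the pairs of subsets of sizes $a,a'$ whose union is a given $n$-element set.

The spectral projections of $W$ have total $\|\cdot\|_{\max}$-operator norm at most $m^2$. Hence the convolution in (8) raises the order by one and multiplies the weight by at most $m^2$. A product of two sequences with total order at most $P$ has weight at most $3^{P+1}$ times the product of their weights. Multiplication by $(-1)^t$ preserves order and weight.

*Step 3: the Taylor coefficients.* Write $D^t(\zeta)=\sum_{p\ge1}\zeta^pD_p^t$. The sequence $D_1$ has order $1$ and weight $\Gamma_1\le e^{C\ell}$. For $p\ge2$,
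$$D_p^t=\sum_{j<t}W^{t-j}\sum_{n\ge1}\ \sum_{p_1+\dots+p_n=p-1}\frac{\Psi^{(n)}(Y^j)}{n!}\big[D^j_{p_1},\dots,D^j_{p_n}\big].$$
By Cauchy's estimates and polarization, the multilinear map $\Psi^{(n)}(Y^j)/n!$ has norm at most $n^n/n!\le e^n$. It has period two in $j$, so it equals $A+(-1)^jA'$ with $\|A\|,\|A'\|\le e^n$. For $p\le P$, therefore, $D_p$ has order $p$ and weight
$$\Gamma_p\le2m^2\sum_{n\ge1}\ \sum_{p_1+\dots+p_n=p-1}(3^{P+1}e)^n\,\Gamma_{p_1}\cdots\Gamma_{p_n}.$$
There are at most $2^P$ terms. With $\Lambda=e^{C(\ell+P)}$, induction gives $\Gamma_p\le\Lambda^{2p-1}$. The same expansion applied to $\Phi$ shows that the Taylor polynomial from Step 1 has order $P$ and weight at most $\Lambda^{3P}$.

*Step 4: the cover.* Apply the second version of Lemma 1 with accuracy $\varepsilon/(3T^P\Lambda^{3P})$. The Taylor polynomial is then within $\varepsilon/3$ of the span of the sequences $\binom ta q_j(t-a)$, for $a\le P$ and $j\le R$. This space has dimension at most $(\ell+P)^C$ and does not depend on $X$, $\Phi$ or the data. Its supremum-norm ball of radius $2$ has an $\varepsilon/3$-net with at most $(C/\varepsilon)^{(\ell+P)^C}$ points. ∎

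#### 5.2.4 Proof of Lemma 4

Assume $N>1$. Put $\bar s=s+\sigma$, $\delta^t=X^t-\bar X^t$ and $n^t=U^t-\Psi(X^t)$. The $n^t$ are martingale differences with conditional covariance at most $2\bar s^2I$ on $\mathbb R^{md}$. Their rows have $L^4$ norm at most $C\bar s\sqrt d$. We have
$$\delta^t=\sum_{j<t}W^{t-j}\big(n^j+\Psi(X^j)-\Psi(\bar X^j)\big).$$
Using (2), (5) and $Nh\le1/8$, we obtain
$$\max_{i,\ t<N}\|\delta^t(i)\|_{L^4}\le C\bar s\sqrt{dN}.\tag{9}$$

Let $J_t=D\Psi(\bar X^t)$ and $R^t=\Psi(X^t)-\Psi(\bar X^t)-J_t\delta^t$. By (2), (9) and Assumption 2,
$$(\mathbb E\|R^t\|_F^2)^{1/2}\le C\sqrt m\,hdN\bar s^2/\rho\le C\sqrt h\,\bar s.$$

In the recursion $\delta^{t+1}=W((I+J_t)\delta^t+n^t+R^t)$, the linear propagators are deterministic and have norm at most $(1+h)^N\le2$. Split $\delta^t=\delta_1^t+\delta_2^t$ into the parts driven by $n$ and by $R$. The first part is centered with covariance at most $8N\bar s^2I$, so
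$$\mathbb E\|V^\top J_t\delta_1^t\|_F^2\le8rdNh^2\bar s^2.$$
For the second part, $\mathbb E\|J_t\delta_2^t+R^t\|_F^2\le Ch\bar s^2$. Summing over $t<N$ proves the claim with $\Psi$ in place of $\psi$.

It remains to treat $\psi-\Psi$. The rows of its difference between $X^t$ and $\bar X^t$ are conditionally independent and centered, with norms at most $2h\|\delta^t(i)\|$. The squared row norms of $V$ sum to $r$. By (9), this part contributes at most $CrdN^2h^2\bar s^2$ over the block. ∎

#### 5.2.5 Proof of Lemma 5

Let $\varphi$ be the standard Gaussian density. The Hermite formulas give $\|\partial^\alpha\varphi\|_1\le\sqrt{\alpha!}$ and $\|\partial_v^p\varphi\|_1\le\sqrt{p!}\,\|v\|^p$. Expand $\varphi(\cdot-v)$ in $v$ through degree $p-1$. The remainder has $L^1$ norm at most $\|v\|^p$. There are at most $(D+1)^p$ coefficient functions, each of $L^1$ norm at most $1$. Take expectations at $v=G$ and $v=G'$, and subtract. ∎

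### 5.3 Proof of Theorem 1

Let $M=W_{\mathcal H\mathcal H}$, and let $G$ select the rows in $\mathcal O$. By (1),
$$Z_{\mathcal O}^t=\sum_{j\le t}GM^{t-j}U_{\mathcal H}^j+L^t,$$
where $L^t$ is a known linear function of the coalition's earlier messages.

Apply Lemma 1 with $\varepsilon=1/(8T\sqrt m\,2^b)$. By eigenvalue interlacing, $M$ has at most $\nu(\gamma)$ eigenvalues of modulus above $1-\gamma$. The two versions of the lemma give the two bounds on $r$.

Replacing each $U_{\mathcal H}^j$ by $VV^\top U_{\mathcal H}^j$ changes each coordinate of $Z^t_{\mathcal O}$ by at most $T\varepsilon\sqrt m\,2^bs=s/8$. Since $r\le m$, the permitted errors in the sums add at most another $s/8$. ∎

### 5.4 Proof of Theorem 2

The honest clients form $k/2$ paths with $m'-1$ vertices each. On one path, the restriction $M$ of $W$ has eigenvalues and eigenvectors
$$\mu_j=1-\tfrac43\sin^2\frac{\pi j}{2m'},\qquad\phi_j(i)=\sqrt{2/m'}\,\sin\frac{\pi ji}{m'}.$$
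The coalition observes $y^t=z^t(1)-z^{t-1}(1)$, where $z^{-1}=0$. For ordinary gossip,
$$y^t=(M^ta)_1+O(m^Cs)=\sum_j\phi_j(1)\langle\phi_j,a\rangle\mu_j^t+O(m^Cs).$$
Without quantization the error vanishes. For $t<m'-1$, the observation $y^t$ then equals $3^{-t}a_{t+1}$ plus a combination of $a_1,\dots,a_t$, so all of $a$ is recovered, as in [4].

*A decoder.* Suppose that $y^t=\sum_jA_j\kappa_j^t+O(m^Cs)$ for $t<T$. Assume that the $\kappa_j$ are distinct, $|\kappa_j|\le1-m^{-2}$, and $\sum_j|A_j|\le m^C2^bs$. The Blaschke product
$$P_j(z)=\prod_{l\ne j}\frac{z-\kappa_l}{1-\bar\kappa_lz}=\sum_{t\ge0}p_tz^t$$
has $|p_t|\le1$. Since $T=m^4$ and $b\le m$, the terms with $t\ge T$ are negligible, and
$$\sum_{t<T}p_ty^t=P_j(\kappa_j)A_j+O(m^Cs).\tag{10}$$

*Part 1.* Let $q=\lfloor cb\rfloor$ for a small constant $c$. For each integer $n\ge0$ with $2^{n+1}q\le m'/2$, select the $q$ multiples of $2^n$ in $[2^nq,2^{n+1}q)$. Let $\mathcal L$ be spanned by the corresponding $\phi_j$ on all paths. Its dimension is $\frac k2q\lfloor\log_2(m'/(2q))\rfloor$, which is as large as claimed.

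Consecutive selected indices have ratio at least $e^{1/(4q)}$. The corresponding numbers $1-\mu_j$ have at least the same ratio, because $2x\cot x\ge1$ on $(0,\pi/4]$. For selected indices $n$ places apart,
$$\frac{|\mu_j-\mu_l|}{1-\mu_j\mu_l}\ge\frac{|\mu_j-\mu_l|}{(1-\mu_j)+(1-\mu_l)}\ge\tanh\frac n{8q}.$$
Since $\ln\tanh$ is integrable on $(0,\infty)$,
$$|P_j(\mu_j)|\ge\prod_{n\ge1}\tanh^2\frac{n}{8q}\ge e^{-Cq}.$$
Also $\phi_j(1)\ge m^{-2}$. Thus (10) recovers $a$ within $e^{Cq}m^Cs\le2^{b/2}s$.

*Part 2.* Put $R=1-1/m$. Mode $j$ now has characteristic roots $\kappa_j,\bar\kappa_j=Re^{\pm\mathrm i\omega_j}$, where $\cos\omega_j=\mu_j(1+R^2)/(2R)$. Its contribution to $y^t$ is
$$\phi_j(1)\langle\phi_j,a\rangle\,\frac{\kappa_j^{t+1}-\bar\kappa_j^{t+1}}{\kappa_j-\bar\kappa_j}.$$
The fraction is the impulse response of the mode and has modulus at most $t+1$. Quantization therefore again contributes $O(m^Cs)$.

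Let $\mathcal L$ be spanned by the $\phi_j$ with $j\le m/2$. Since $(1+R^2)/(2R)=1+1/(2Rm^2)$, these modes have $\omega_j=\Theta(j/m)$ and $\omega_j<\pi/2$. Moreover, $\cos\omega_j-\cos\omega_{j+1}\ge cj/m^2$. Hence the angles $\pm\omega_j$ are separated by $c/m$.

Any two roots satisfy $|1-\bar\kappa\kappa'|^2=|\kappa-\kappa'|^2+(1-R^2)^2$. Each Blaschke product therefore has modulus at least $\prod_{n\ge1}(1+C/n^2)^{-1}\ge c$ at its own root. By (10), $a$ is recovered within $m^Cs\le2^{b/2}s$.

*The last assertion.* Suppose that $V$ has fewer than $\dim\mathcal L$ columns. Choose $a\in\mathcal L$ with $V^\top a=0$ and $\|a\|_\infty=2^{b-1}s$. Under (3), the executions with inputs $a$ and $0$ can be coupled to have the same quantization errors. With positive probability these errors are all at most $ms$, and then both executions are $b$-bit.

The two executions have the same sums, so they would give the same approximate view. The decoder tolerates an additional error of $s/4$. Its output would be within $2^{b/2}s$ of both $a$ and $0$, which is impossible. ∎

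### 5.5 Proof of Theorem 3

*Step 1: a causal channel of small dimension.* Let $\mathcal I=\mathcal H\setminus\mathcal O$, $M=W_{\mathcal I\mathcal I}$ and $G=W_{\mathcal O\mathcal I}$. Then
$$X^t_{\mathcal O}=\sum_{j<t}GM^{t-1-j}U^j_{\mathcal I}+L^t,$$
where $L^t$ is a known function of the earlier messages of $\mathcal A\cup\mathcal O$. Take $V'$ from the second version of Lemma 1 with $\varepsilon=e^{-C\ell}$. Define $\widehat X^t_{\mathcal O}$ by replacing $U^j_{\mathcal I}$ with $V'V'^\top U^j_{\mathcal I}$ in this formula.

Let $V\in\mathbb R^{m\times r}$ consist of the coordinate vectors of $\mathcal O$ and the columns of $V'$, extended by zeros. Then $r\le Ck\ell^2$. In round $t$, give the coalition

- the sums $V'^\top U^t_{\mathcal I}$;
- for each $i\in\mathcal O$, the unrounded vector $y^K+sg-\widehat x^t(i)$.

Together these form the matrix
$$\Omega^t=V^\top\big(\psi(X^t;\xi^t)+E^t\big)+\Delta^t.\tag{11}$$
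The noise $E^t$ is independent of the past and of the minibatches. Its entries are $sg$ on $\mathcal O$ and $s(g+v)$ on $\mathcal I$. Thus $V^\top E^t$ contains an independent $N(0,s^2I)$ summand. The term $\Delta^t$ equals $X^t_{\mathcal O}-\widehat X^t_{\mathcal O}$, padded with zeros, and is determined by the past.

By induction on $t$, the view is a function of the $\Omega^t$, the coalition's coins, and the offsets of $\mathcal O$. The coins and offsets of a round are independent of the past and of that round's $\Omega^t$.

Let $g_*$ be the largest $|g|$ in the execution. By the choice of $\varepsilon$,
$$\|\Delta^t\|_F\le T\varepsilon\sqrt m\,h\rho\,(2+g_*)\le\frac sT\cdot\frac{2+g_*}{2+C_1\ell}.$$
Call round $t$ *good* if all earlier dithers satisfy $|g|\le C_1\ell$. Since $\Delta^t$ involves only earlier dithers, a good round has $\|\Delta^t\|_F\le s/T$. By Lemma 2, its block starts from a regular state.

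*Step 2: the chain rule.* At the start of each block, reveal a finite-valued *summary* $\Theta$, which is a function of $S$ and the current state. Let $P_t$ be the law of $\Omega^t$ given $S$ and all earlier coins. Let $Q_t$ be any law determined by the current summary. The chain rule and convexity of relative entropy give
$$I(S;\mathcal V)\le\sum_{\text{blocks}}\ln|\operatorname{range}\Theta|+\sum_{t<T}\mathbb E\,\mathrm{KL}(P_t\|Q_t).\tag{12}$$

*Step 3: the summary.* Now use $\sigma=0$, so that $\psi=\Psi$. If the block starts from a regular state, apply Lemma 3 to each entry of $V^\top\Psi/(\sqrt m\rho)$ with accuracy $e^{-C\ell}$. This gives a summary with
$$\ln|\operatorname{range}\Theta|\le rd\ell^C$$
that determines matrices $A^t$ satisfying $\|A^t-V^\top\Psi(\bar X^t)\|_F\le s/T$ throughout the block. Here $\bar X$ is the noiseless trajectory from the start of the block. For an irregular state, use one extra symbol and set $A^t=0$.

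Let $Q_t$ be the law of $A^t+V^\top E^t$. The Gaussian summand gives
$$\mathrm{KL}(P_t\|Q_t)\le\frac{\|V^\top\Psi(X^t)+\Delta^t-A^t\|_F^2}{2s^2}.$$
By Lemma 4, the good rounds contribute at most $Crd$ per block in expectation.

Any other round contributes at most $e^{C\ell}(1+g_*^2)$. Moreover,
$$\mathbb E\big[(1+g_*^2)\mathbf 1_{g_*>C_1\ell}\big]\le CmdTe^{-C_1^2\ell^2/4}.$$
For large $C_1$, these rounds contribute at most $1$ in total. Substituting into (12) gives
$$I(S;\mathcal V)\le C(1+\tau\ell^4)\,rd\ell^C\le kd(1+\tau)\ell^{C}.\qquad∎$$

### 5.6 Proof of Proposition 1

Let $S_j$ be the bit of slot $j$, and let $H_2$ be the binary entropy in nats. Fano's inequality gives
$$I(S_j;\mathcal V)\ge\ln2-H_2\Big(\frac{1+\alpha_j}2\Big)\ge\frac{\alpha_j^2}2.$$
The bits are independent, so $\sum_jI(S_j;\mathcal V)\le I(S;\mathcal V)$. Apply Theorem 3. ∎

### 5.7 Proof of Theorem 4

Steps 1 and 2 of Section 5.5 do not use $\sigma=0$. We keep them and enlarge the summary.

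*Step 1: grouping the clients.* Fix an integer $p$ with $2\le p\le C\ell$, and put
$$\iota=\frac{cs^2}{p\,(s+\sigma)^2(mT)^{2/p}}.$$
Let $v_i$ be row $i$ of $V$, and let $\mathcal E=\{i:\|v_i\|^2>\iota\}$. Since $\sum_i\|v_i\|^2=r$, we have $|\mathcal E|\le r/\iota$. Condition on $S_{\mathcal E}$.

Greedily split the other honest clients into at most $1+r/\iota$ groups, each with $\sum_i\|v_i\|^2\le2\iota$. For a group $\mathcal J$, define
$$G_{\mathcal J}(X)=\frac1s\sum_{i\in\mathcal J}v_i\otimes\big(\psi_i(x(i);\xi_i)-\Psi_i(x(i))\big).$$
By (5) and the choice of $\iota$, we have $\mathbb E\|G_{\mathcal J}(X)\|_F^p\le1/(mT)$ for real $X$.

*Step 2: the summary.* For a regular starting state, record the following along the noiseless trajectory:

- the matrix $V^\top\Psi(\bar X^t)/s$;
- the vectors $\bar x^t(i)/s$ for $i\in\mathcal E$;
- all mixed moments of orders below $p$ of every $G_{\mathcal J}(\bar X^t)$.

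Each recorded scalar is a holomorphic function of $\bar X^t$, bounded by $e^{Cp\ell}$ on the balls in Lemma 3. Apply that lemma to record each one within $e^{-Cp\ell}$. This gives
$$\ln|\operatorname{range}\Theta|\le(1+r/\iota)(rd+1)^p\ell^C.\tag{13}$$

Let $\bar P_t$ be the law of $V^\top(\psi(\bar X^t;\xi^t)+E^t)$. For each summary value, choose one data set with the given $S_{\mathcal E}$ and one regular state that produce it. Let $\bar Q_t$ be the corresponding law.

Both laws are sums of a mean, the noise $V^\top E^t$, the centered terms of clients in $\mathcal E$, and the group terms. The summands are independent, so we can replace them one at a time.

- The means differ by a negligible shift relative to the Gaussian summand.
- By (2), so do the terms from $\mathcal E$, when the same minibatches are used.
- By Lemma 5, each of the at most $m$ groups costs at most $3/(mT)$ in $L^1$.

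Hence $\|\bar P_t-\bar Q_t\|_1\le C/T$. For the symbol of an irregular state, choose $\bar Q_t$ arbitrarily.

*Step 3: relative entropy.* Put
$$Q_t=\Big(1-\frac1{2T}\Big)\bar Q_t+\frac1{2T}N(0,e^{6\ell}s^2I).$$
In a good round, $P_t$ is a mixture of Gaussians with covariance $s^2I$ and with means of norm at most $e^{3\ell}s$. Therefore $\ln(dP_t/dQ_t)\le Crd\ell$.

Let $H$ denote Hellinger distance. The elementary inequality $x\ln x-x+1\le C(1+\ln_+x)(\sqrt x-1)^2$ and the triangle inequality for $H$ give
$$\mathrm{KL}(P_t\|Q_t)\le Crd\ell\,H^2(P_t,Q_t)\le Crd\ell\,\big(\mathrm{KL}(P_t\|\bar P_t)+1/T\big).$$
Conditioning on the minibatches and using the Gaussian summand in (11), we get
$$\mathrm{KL}(P_t\|\bar P_t)\le\frac1{2s^2}\,\mathbb E_{\xi}\big\|V^\top\big(\psi(X^t;\xi)-\psi(\bar X^t;\xi)\big)+\Delta^t\big\|_F^2.$$
By Lemma 4, the good rounds contribute at most $C(rd)^2\ell(1+\sigma/s)^2$ per block in expectation. In the other rounds, the wide Gaussian component of $Q_t$ bounds the divergence by $e^{C\ell}(1+g_*^2)$. Their total contribution is at most $1$, as before.

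By (12) and (13), both $|\mathcal E|$ and $I(S;\mathcal V\mid S_{\mathcal E})/(1+\tau)$ are at most
$$(1+\sigma/s)^2(mT)^{2/p}(kd\ell)^{Cp}.$$
Choose $p=1+\big\lceil\sqrt{\ln(mT)/\ln(kd\ell)}\big\rceil$. The bound on the advantages follows as in Section 5.6, conditionally on $S_{\mathcal E}$. ∎

## 6 Concluding Remarks

We have proved a privacy advantage of DFedAvgM over a central server, of the kind suggested in [1]. It comes from symmetric gossip combined with finite precision. On a ring, exact arithmetic reveals every client, and accelerated gossip reveals a constant fraction of all directions.

The guarantees have limits. They bound total leakage and are not differential privacy, so the coalition's neighbors may be fully exposed. Theorems 3 and 4 require analytic losses, dithering and a curious coalition. They are informative when the number of records exceeds the stated bounds, and we have not optimized the logarithmic factors. Two questions remain open: whether plain stochastic rounding satisfies Theorem 3, and whether the subpolynomial factor in Theorem 4 is necessary.
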